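# The Price of a Narrow Transform in the Adaptive Tensor Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive tensor nuclear norm sums the nuclear norms of a tensor's frontal slices after a learned column-orthogonal transform. Its speed comes from giving the transform only $r$ columns, where $r$ is the third-mode rank. This restriction loses no information, and we ask whether it loses low-rank structure. For slices with $m$ rows, it raises the norm by a factor of at most $\sqrt m$ over the best square orthogonal transform. We prove that this order is attained. The examples have $N$ random rank-one slices of size $m\times m^2$, where $N/r>1$ is fixed. With high probability, under every column-orthogonal transform with at most $(1-\delta)N$ columns, every approximation of tubal rank at most $cm$ has relative error at least $c$. Here $c>0$ depends only on $\delta$ and $N/r$. For $m\times m$ slices, the same holds with tubal rank $cm/\log m$. In the other direction, the restriction is free when $r\le2$, and adding $o(\sqrt r)$ columns changes the norm only by a factor $1+o(1)$. We derive consequences for tensor robust PCA and for pure-state decompositions of separable quantum states.

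## 1 Introduction

Hyperspectral images and videos are stored as third-order tensors, and many methods for restoring them assume that the frontal slices have low rank after a transform along the third mode. The usual regularizer is the sum of the nuclear norms of the transformed slices. The transform was originally the Fourier matrix [Kilmer *et al.*, 2013]. Later work used other fixed matrices [Lu *et al.*, 2019] or learned an orthogonal matrix from the data [Kong *et al.*, 2021].

The *adaptive tensor nuclear norm* (ATNN) of Peng *et al.* [2025] also compresses the tensor. Let $\mathcal T\in\mathbb R^{m\times n\times N}$ have third-mode rank $r$, with $m\le n$. For $r\le k\le N$, put

$$\Phi_k(\mathcal T)=\min\Big\{\sum_{a=1}^k\|\mathcal B(:,:,a)\|_*\ :\ \mathcal T=\mathcal B\times_3D,\ D\in\mathbb R^{N\times k},\ D^TD=I\Big\}.\tag{1}$$

We call $k$ the *width*. With the transform optimized, ATNN is $\Phi_r$, while the best square orthogonal transform gives $\Phi_N$. An iteration of the ATNN algorithm needs $r$ slice SVDs instead of $N$. The compression is justified by the fact that $\mathcal B$ determines $\mathcal T$. But the model needs more than this: the slices of $\mathcal B$ must be close to low rank. This leads to our question.

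*If some orthogonal transform makes the slices low rank, does a transform of width $r$ do nearly as well? In particular, how large can $\Phi_r/\Phi_N$ be?*

Three lines of earlier work bear on the question.

1) If the nuclear norm of each slice is replaced by its Frobenius norm, the principal component transform is optimal, and width $r$ loses nothing [Kong *et al.*, 2021]. Theorem 3 of Peng *et al.* [2025] uses this surrogate.

2) For a given narrow transform, Keegan and Newman [2024] prove an Eckart–Young theorem. They also show that deleting columns of a unitary transform cannot raise the tubal rank. Such a deletion generally discards part of the tensor.

3) In quantum information, a separable state may need more product vectors in its decomposition than its rank [DiVincenzo *et al.*, 2000; Lockhart, 2000; Chen and Đoković, 2013]. In our language, there are complex tensors with rank-one slices for which no transform of width $r$ gives exactly rank-one slices. These results do not say how far from rank one the slices must be.

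We show that the slices can be as far from low rank as their size permits, up to a constant. Table 1 summarizes the bounds.

| Setting | Bound | Applies to |
|---|---|---|
| $r\le2$, or $k\ge r(r+1)/2$ | $\Phi_k=\Phi_N$ | all tensors |
| $p$ extra columns | $\Phi_r\le(1+p/\sqrt r)\,\Phi_{r+p}$ | all tensors |
| any $N$ | $\Phi_r\le\sqrt{\min(m,r)}\,\Phi_N$ | all tensors |
| $n=m^2$, $N=\lceil1.01r\rceil$ | $\Phi_r\ge c\sqrt m\,\Phi_N$ | random examples |
| $n=m$, $N=\lceil1.01r\rceil$ | $\Phi_r\ge c\sqrt{m/\log m}\,\Phi_N$ | random examples |

Table 1: Dependence of the norm on the width. In the last two rows, $r=mn$ and $m$ is large.

The contributions are as follows.

**Sharp Worst-Case Loss:** Over all tensors whose slices have $m$ rows, the supremum of $\Phi_r/\Phi_N$ has order $\sqrt m$. One percent more columns can produce a gap of this order.

**Stability under Approximation:** The lower bound holds for all narrow transforms at once, including those learned from the data. It persists when a small constant relative error is allowed.

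**Guarantees for Narrow Transforms:** For every tensor, we bound the gain from extra columns and the width needed to approach $\Phi_N$.

Section 2 fixes notation, Section 3 gives the upper bounds, and Section 4 gives the lower bound. Section 5 contains two consequences, and Section 6 concludes. All proofs are in the supplementary material that follows the references.

## 2 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_1$ for the sum of the absolute values of the entries. A *column-orthogonal matrix* (COM) is a real matrix $D$ with $D^TD=I$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

For $x\in\mathbb R^{mn}$, let $[x]$ be the corresponding $m\times n$ matrix. The rank and the nuclear norm $\|x\|_*$ of $x$ are those of $[x]$. We represent $\mathcal T$ by the matrix $Z\in\mathbb R^{mn\times N}$ whose columns $z_j$ are its frontal slices, so that $r=\operatorname{rank}Z$. If $B$, with columns $b_a$, represents $\mathcal B$, then $BD^T$ represents $\mathcal B\times_3D$. We put $\|\mathcal B\|_*=\sum_a\|b_a\|_*$. The *tubal rank* of $\mathcal B\times_3D$ under $D$ is $\max_a\operatorname{rank}[b_a]$.

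## 3 The Adaptive Tensor Nuclear Norm at a Given Width

### 3.1 Reformulation

Suppose that $X$ has $k\le N$ columns. Then $Z=XD^T$ for some COM $D$ if and only if $XX^T=ZZ^T$. Indeed, in that case $X^Ty\mapsto Z^Ty$ is an isometry, and it extends to an isometry from $\mathbb R^k$ into $\mathbb R^N$. This is the real form of the ensemble theorem of Hughston *et al.* [1993]. Hence

$$\Phi_k(\mathcal T)=\min\Big\{\sum_{a=1}^k\|x_a\|_*\ :\ X\in\mathbb R^{mn\times k},\ XX^T=ZZ^T\Big\}.\tag{2}$$

We call $\|x_a\|_*$ the *cost* of the column $x_a$. Appending zero columns shows that $\Phi_k$ is nonincreasing in $k$.

### 3.2 Bounds Valid for Every Tensor

**Theorem 1.** *Let $\mathcal T\in\mathbb R^{m\times n\times N}$ have third-mode rank $r\ge1$, and let $r\le k\le N$.*

*a) If $r\le2$ or $k\ge r(r+1)/2$, then $\Phi_k=\Phi_N$.*

*b) $\Phi_r\le\sqrt{\min(m,r)}\,\Phi_N$, and the principal component transform meets this bound.*

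*c) If $1\le p\le N-k$, then $\Phi_k\le\big(1+\sqrt{p\min(p,m)/k}\big)\Phi_{k+p}$.*

*d) If $k>r$, then $\Phi_k\le\big(1+\frac12\sqrt{r\min(m,r)/(k-r)}\big)\Phi_N$.*

These bounds are elementary. The width $r(r+1)/2$ comes from the Carathéodory argument used for convex roofs by Uhlmann [1998]. The factor $\sqrt m$ in b) comes from the Frobenius surrogate and the inequality $\|x\|_*\le\sqrt m\,|x|$. The main work is to show that no choice of narrow transform improves this order.

## 4 Theoretical Limits of Narrow Transforms

### 4.1 Random Rank-One Slices

**Definition 1.** *The random rank-one tensor $\mathcal T\in\mathbb R^{m\times n\times N}$ has frontal slices $u_jv_j^T$. The $u_j$ are uniform on the unit sphere of $\mathbb R^m$, the $v_j$ have law $\mathcal N(0,I_n/n)$, and all these vectors are independent.*

Write $N=\tau mn$ with $\tau\ge1$. Rank-one matrices span $\mathbb R^{m\times n}$, so $r=mn$ almost surely. Under the identity transform the tubal rank is one, and with high probability $\Phi_N\le\sum_j|v_j|\le2N$. We consider two shapes, each with a rank scale $R$:

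$$\text{(S)}\quad n=m,\ \ R=m/\log m;\qquad\qquad\text{(W)}\quad n=m^2,\ \ R=m.$$

### 4.2 Main Results

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal T$ be a random rank-one tensor of shape (S) or (W), with $\tau\ge1$. Let $0<\delta<1$, and suppose that $\zeta:=\tau/\delta\le m^{1/10}$. With probability $1-o(1)$ as $m\to\infty$, the inequality*

$$\|\mathcal T-\mathcal B\times_3D\|_F\ge\frac c\zeta\,\|\mathcal T\|_F\tag{3}$$

*holds for every COM $D$ with at most $(1-\delta)N$ columns and every $\mathcal B$ that satisfies either of the following conditions:*

*a) every frontal slice of $\mathcal B$ has rank at most $cR/\zeta^5$;*

*b) $\|\mathcal B\|_*\le cN\sqrt R/\zeta^5$.*

**Corollary 1.** *Fix $0<\alpha\le1$. For each shape and all large $m$, there is a tensor with $r=mn$ and $N=\lceil(1+\alpha)r\rceil$ such that*

$$\Phi_r\ge c\,\alpha^5\sqrt R\;\Phi_N.$$

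*There is also a sequence of tensors of shape (S), with widths $k\ge c\,r^{23/22}$, for which $\Phi_k/\Phi_N\to\infty$.*

Shape (W) matches Theorem 1 b) up to a constant. Shape (S) gives a loss of order at least $r^{1/4}/\sqrt{\log r}$. By the second assertion, no width proportional to $r$ guarantees a bounded loss.

The examples also occur when $r$ is much smaller than all three dimensions. Every feasible column in (2) lies in the span of the slices. Hence embedding the three modes isometrically into larger spaces leaves $\Phi_r,\dots,\Phi_N$ unchanged.

Orthogonality is essential. Without it, $r$ linearly independent slices of $\mathcal T$ could serve as $\mathcal B$.

### 4.3 Idea of the Proof

A row of $Z^TZ$ has squared norm about $1+\tau$. The term $1$ is the correlation of a slice with itself, and $\tau$ comes from its small correlations with all the other slices.

Suppose that $Z=XD^T$, where $X$ has $k$ low-rank columns. We split each column of $Z^TX$ into a sparse part and a remainder, and show that the remainders account only for the term $\tau$. The sparse parts span at most $k$ dimensions, so a projection $\Pi$ of rank $N-k$ removes them. This gives $\|\Pi Z^TZ\|_F^2\le\tau(N-k)$, up to a small error. But $\Pi$ is determined by sparse vectors, so it has few possible values. For all of them, concentration gives about $(1+\tau)(N-k)$.

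The split is in the spirit of the heavy and light pairs of Friedman, Kahn and Szemerédi [1989]. Nets and concentration were used to study generic entanglement by Hayden *et al.* [2006].

## 5 Consequences

### 5.1 Tensor Robust Principal Component Analysis

The ATNN-RPCA model is

$$\min\ \|\mathcal B\|_*+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad\mathcal Y=\mathcal B\times_3D+\mathcal E,\ \ D^TD=I.\tag{4}$$

**Corollary 2.** *Let $\mathcal Y=\mathcal T$ be an uncorrupted random rank-one tensor of shape (W) with $N=2r$. Let $\lambda=\lambda_0/\sqrt n$, where $\lambda_0>0$ is fixed and smaller than an absolute constant. With probability $1-o(1)$, model (4) with $D=I_N$ recovers $\mathcal T$ exactly, while every global minimizer with a learned $D$ of width $r$ has relative Frobenius error at least $c$.*

This does not conflict with the recovery theorem of Peng *et al.* [2025], which takes $\lambda_0=1$ and assumes low tubal rank under the narrow transform. Theorem 2 shows that compression can destroy that hypothesis.

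### 5.2 Short Decompositions of Separable States

The entanglement entropy of a unit vector $\psi\in\mathbb C^m\otimes\mathbb C^m$ is the Shannon entropy of the squared singular values of $[\psi]$. It is at most $\log m$. The entanglement of formation of a state is the least average entropy over its decompositions $\sum_ap_a\psi_a\psi_a^*$. It is zero for separable states.

**Corollary 3.** *For every integer $\beta\ge1$, there is $c_\beta>0$ such that the following holds for all large $m$. There is a separable state on $\mathbb C^m\otimes\mathbb C^m$, of rank $m^2$, for which every decomposition into at most $\beta m^2$ pure states has average entanglement entropy at least $c_\beta\log m$.*

The results cited in the introduction show that this restricted minimum can be positive. Corollary 3 shows that it can have the largest possible order.

## 6 Conclusion

A transform whose width equals the third-mode rank preserves a tensor but need not preserve its low tubal rank, even approximately. The worst-case loss in the ATNN has order $\sqrt m$. This is a worst-case statement, and we make no claim about the loss on natural images.

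Several gaps remain. In terms of $r$ alone, the worst-case exponent lies between $1/4$ and $1/2$. For square slices, our bounds differ by a factor $\sqrt{\log m}$. We have not optimized the dependence on $\zeta$.

## References

[Bandeira *et al.*, 2023] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234, 2023.

[Chen and Đoković, 2013] L. Chen and D. Ž. Đoković. Dimensions, lengths and separability in finite-dimensional quantum systems. *Journal of Mathematical Physics*, 54, 2013.

[DiVincenzo *et al.*, 2000] D. P. DiVincenzo, B. M. Terhal, and A. V. Thapliyal. Optimal decompositions of barely separable states. *Journal of Modern Optics*, 47, 2000.

[Friedman *et al.*, 1989] J. Friedman, J. Kahn, and E. Szemerédi. On the second eigenvalue of random regular graphs. In *STOC*, 1989.

[Hayden *et al.*, 2006] P. Hayden, D. W. Leung, and A. Winter. Aspects of generic entanglement. *Communications in Mathematical Physics*, 265, 2006.

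[Hughston *et al.*, 1993] L. P. Hughston, R. Jozsa, and W. K. Wootters. A complete classification of quantum ensembles having a given density matrix. *Physics Letters A*, 183, 1993.

[Keegan and Newman, 2024] K. Keegan and E. Newman. Projected tensor-tensor products for efficient computation of optimal multiway data representations. arXiv:2409.19402, 2024.

[Kilmer *et al.*, 2013] M. E. Kilmer, K. Braman, N. Hao, and R. C. Hoover. Third-order tensors as operators on matrices. *SIAM Journal on Matrix Analysis and Applications*, 34, 2013.

[Kong *et al.*, 2021] H. Kong, C. Lu, and Z. Lin. Tensor Q-rank: new data dependent definition of tensor rank. *Machine Learning*, 110, 2021.

[Ledoux, 2001] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[Lockhart, 2000] R. B. Lockhart. Optimal ensemble length of mixed separable states. *Journal of Mathematical Physics*, 41, 2000.

[Lu *et al.*, 2019] C. Lu, X. Peng, and Y. Wei. Low-rank tensor completion with a new tensor nuclear norm induced by invertible linear transforms. In *CVPR*, 2019.

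[Peng *et al.*, 2025] J. Peng, H. Wang, X. Cao, and S. Xu. Fast guaranteed tensor recovery with adaptive tensor nuclear norm. In *IJCAI*, 2025.

[Uhlmann, 1998] A. Uhlmann. Entropy and optimal decompositions of states relative to a maximal commutative subalgebra. *Open Systems & Information Dynamics*, 5, 1998.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Supplementary Material

## A Proof of Theorem 1

We use the formulation (2) throughout.

**a)** Among the minimizers for $\Phi_N$, choose one with the fewest nonzero columns. Its columns lie in an $r$-dimensional space. If more than $r(r+1)/2$ are nonzero, they satisfy a nontrivial relation $\sum_at_ax_ax_a^T=0$. Taking traces shows that the $t_a$ take both signs. Replace $x_a$ by $\sqrt{1+\theta t_a}\,x_a$, where $\theta$ ranges over the compact interval on which all the roots are real. This preserves $XX^T$. The total cost is concave in $\theta$, so it is minimized at an endpoint, where a column vanishes. This contradicts the choice of minimizer.

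It remains to prove $\Phi_2\le\Phi_3$ when $r=2$. Let $X$ attain $\Phi_3$, with costs $\nu_1,\nu_2,\nu_3$. Let $g$ be a unit vector in its kernel. After changing signs of columns, we may assume $g\ge0$. Put $s_i=\sqrt{1-g_i^2}$.

If $s_1>0$, then $(e_1-g_1g)/s_1$ and $(0,g_3,-g_2)^T/s_1$ form an orthonormal basis of $g^\perp$. Their images under $X$ are $x_1/s_1$ and $(g_3x_2-g_2x_3)/s_1$, and these are feasible for $\Phi_2$. Thus

$$s_1^2\Phi_2\le s_1(\nu_1+g_3\nu_2+g_2\nu_3),$$

which also holds when $s_1=0$. Add the two analogous inequalities. The left sides sum to $2\Phi_2$. The coefficient of $\nu_1$ on the right is $s_1+s_2g_3+g_2s_3$, which is at most $2$ by Cauchy–Schwarz. The other coefficients are bounded in the same way, so $\Phi_2\le\Phi_3$.

**b)** Let $X'$ attain $\Phi_N$. Let $X$ consist of the $r$ leading left singular vectors of $Z$, each multiplied by its singular value. Then $\sum_a|x_a|$ is the sum of the singular values of $Z$, and hence of $X'$. This sum is at most $\sum_j|x'_j|\le\Phi_N$. So $X$ costs at most $\sqrt m\,\Phi_N$.

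Also $X=X'D'$ for an $N\times r$ COM $D'$. Each row of $D'$ has $\ell_1$ norm at most $\sqrt r$. By the triangle inequality, $X$ costs at most $\sqrt r\,\Phi_N$.

**c)** We use a block Householder reflection. Let $(X_1,X_0)$ attain $\Phi_{k+p}$, where $X_0$ holds the $p$ cheapest columns. Each of these costs at most $\nu:=\Phi_{k+p}/k$. The kernel has dimension at least $p$, so there are $K_1\in\mathbb R^{k\times p}$ and $K_0\in\mathbb R^{p\times p}$ with

$$X_1K_1+X_0K_0=0,\qquad K_1^TK_1+K_0^TK_0=I.$$

By the polar decomposition, we may take $K_0$ symmetric and positive semidefinite. Set $G=-(I+K_0)^{-1}K_1^T$. Then

$$GX_1^T=(I+K_0)^{-1}K_0X_0^T,\qquad GG^T=(I+K_0)^{-1}(I-K_0)\preceq I.$$

It follows that $X=X_1+X_0G$ satisfies $XX^T=X_1X_1^T+X_0X_0^T$.

The rows of $G$ have $\ell_1$ norm at most $\sqrt k$, so $X_0G$ costs at most $p\sqrt k\,\nu$. It also costs at most $\sqrt{mk}\,\|X_0G\|_F\le\sqrt{mkp}\,\nu$. Adding the cost of $X_1$ proves c).

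**d)** Order the costs of a minimizer for $\Phi_N$ as $\nu_1\ge\dots\ge\nu_N$, and put $t=k-r$. As in Stechkin's inequality,

$$\omega^2:=\sum_{j>t}\nu_j^2\le\frac1t\Big(\sum_{j\le t}\nu_j\Big)\Big(\sum_{j>t}\nu_j\Big)\le\frac{\Phi_N^2}{4t}.$$

Keep the first $t$ columns. Replace the remaining block $X_0$ by $X_0D_0$, where $D_0$ is a COM with $r$ columns whose range contains the row space of $X_0$. By Cauchy–Schwarz, each new column costs at most $\omega$. Their total cost is also at most $\sqrt{mr}\,\|X_0\|_F\le\sqrt{mr}\,\omega$. So they cost at most $\sqrt{r\min(m,r)}\,\omega$, which proves d). ∎

## B Proof of Theorem 2

### B.1 Tools

Let $U$ and $V$ have columns $u_j$ and $v_j$. We use four standard facts.

**(F1)** [Ledoux, 2001] Suppose that $f(V)$ is $a$-Lipschitz for the Frobenius norm. Then $\operatorname{Var}f\le a^2/n$. Each one-sided deviation of size $t$ from the mean, or from the median, has probability at most $\exp(-nt^2/(2a^2))$. A 1-Lipschitz function of $u_j$ deviates from its mean by $t$ with probability at most $2e^{-cmt^2}$.

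**(F2)** [Vershynin, 2018, Theorem 4.6.1] Fix an index set $J$, and let $U_J$ be the corresponding column submatrix. With probability at least $1-2e^{-t^2}$, every unit vector $e$ satisfies

$$\Big|\sqrt m\,|U_J^Te|-\sqrt{|J|}\Big|\le C(\sqrt m+t).$$

**(F3)** [Bandeira *et al.*, 2023, Corollary 2.2, Lemma 2.5 and Remark 2.6] Let $\Gamma$ be a centered Gaussian matrix with at most $d\ge2$ rows and columns. Suppose that $\|\mathbb E\Gamma^T\Gamma\|\le\sigma_1^2$, that $\|\mathbb E\Gamma\Gamma^T\|\le\sigma_2^2$, and that the covariance matrix of its entries has norm at most $w^2$. Then

$$\mathbb E\|\Gamma\|\le\sigma_1+\sigma_2+C\sqrt{w\max(\sigma_1,\sigma_2)}\,(\log d)^{3/4}.$$

If $\Gamma$ is linear in $V$ and $\|\Gamma\|_F\le a\|V\|_F$, one may take $w=a/\sqrt n$.

**(F4)** Let $0<t\le a$. By the volume argument, any subset of a ball of radius $a$ in a $d$-dimensional normed space contains a $t$-net of itself with at most $(3a/t)^d$ points.

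### B.2 Parameters and Exceptional Indices

Throughout, $m$ exceeds a sufficiently large absolute constant. Note that $1\le\tau\le\zeta\le m^{1/10}$ and $N\le m^4$. Put

$$L=3\sqrt\zeta,\qquad\varepsilon=\frac1{100\sqrt\zeta},\qquad\varepsilon_0=\frac\varepsilon L=\frac1{300\zeta},\qquad\eta=m^{-1/3},$$

$$s=\Big\lfloor\frac{c_1n}{\zeta^2\log m}\Big\rfloor,\qquad\rho=\Big\lfloor\frac{c_2R}{\zeta^5}\Big\rfloor.$$

Here $c_1=10^{-7}$, and $c_2$ is a sufficiently small absolute constant. Both $s$ and $\rho$ tend to infinity, and $\eta\zeta^2\to0$. For shape (W) we also use

$$\theta=\Big(\frac{\varepsilon}{4L}\Big)^2,\qquad\gamma=\frac\varepsilon{6L^2},\qquad\kappa=\gamma^2\theta.$$

Thus $\kappa$ is an absolute constant times $\zeta^{-5}$.

Let $\mathscr E$ be an $\varepsilon_0/(2L)$-net of the $m\times\rho$ COMs in spectral norm. Let $\mathscr G$ be an $\varepsilon_0/2$-net of the Frobenius ball of radius $L$ in $\mathbb R^{\rho\times n}$. Define

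$$\mathscr N=\{y:[y]=EG,\ E\in\mathscr E,\ G\in\mathscr G\}.$$

Elements of $\mathscr N$ have norm at most $L$. Every vector of rank at most $\rho$ and norm at most $L$ is within $\varepsilon_0$ of $\mathscr N$. Since $\log(6L/\varepsilon_0)\le9\zeta$, (F4) lets us choose the nets with

$$\log|\mathscr E|\le9\zeta m\rho,\qquad\log|\mathscr N|\le18\zeta n\rho.\tag{5}$$

Each $y\in\mathscr N$ receives an exceptional set $J(y)$, which depends on $U$ but not on $V$.

- For shape (S), $J(y)$ indexes the $s$ largest values of $|[y]^Tu_j|$.
- For shape (W), fix one representation $[y]=EG$ and set $J(y)=J_E:=\{j:|E^Tu_j|^2>\kappa\}$.

Let $Q_y$ be the coordinate projection of $\mathbb R^N$ that sets the entries in $J(y)$ to zero.

**Lemma 1.** *With probability $1-o(1)$,*

$$(1-\eta)\frac NmI\preceq UU^T\preceq(1+\eta)\frac NmI,\tag{6}$$

*and $|J(y)|\le s$ for all $y\in\mathscr N$. For shape (S), moreover, $\|U_J\|\le C_0$ whenever $|J|=s$, where $C_0$ is absolute.*

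*Proof.* For (6), apply (F2) to all indices with $t=\sqrt m$. For shape (S), there are at most $N^s\le e^{4m}$ sets of size $s$. Apply (F2) to each of them with $t=3\sqrt m$.

For shape (W), a small $c_2$ gives $\mathbb E|E^Tu_j|\le\sqrt{\rho/m}\le\sqrt\kappa/2$. By (F1), each $j$ belongs to $J_E$ with probability at most $2e^{-c\kappa m}\le2e^{-c\sqrt m}$, independently of the other indices. Hence

$$\mathbb P(|J_E|\ge s)\le(2Ne^{-c\sqrt m})^s\le e^{-cs\sqrt m/2}.$$

We have $s\sqrt m\ge cm^{2.3}/\log m$, while $\log|\mathscr E|\le m^2$. A union bound finishes the proof. ∎

From now on, fix $U$ satisfying Lemma 1. All probabilities refer to $V$. The matrix $Z$ is linear in $V$, and $\|Z\|_F=\|V\|_F$.

**Lemma 2.** *We have $\mathbb P(\|Z\|>L)\le e^{-n/8}$. With probability $1-o(1)$, every $j$ satisfies $|v_j|^2\le1+\eta$.*

*Proof.* We have $\mathbb EZ^TZ=I$ and $\|\mathbb EZZ^T\|=\|UU^T\|/n\le(1+\eta)\tau$. By (F3) with $w=n^{-1/2}$, it follows that $\mathbb E\|Z\|\le2.5\sqrt\zeta$. The first claim now follows from (F1). The second follows from (F1) and a union bound, because $n\eta^2\ge m^{1/3}$. ∎

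### B.3 Estimates for a Fixed Projection

In this subsection, $\Pi$ is a fixed orthogonal projection of rank $q$ on $\mathbb R^N$.

**Lemma 3.** *The probability that both $\|Z\|\le L$ and*

$$\|\Pi Z^TZ\|_F<\sqrt{(1+\tau)q}-2\varepsilon\sqrt N$$

*hold is at most $\exp(-\varepsilon_0^2nN/8)$.*

*Proof.* Put $f(V)=\|\Pi Z^TZ\|_F$. For $j\ne j'$, the entry $z_j^TZZ^Tz_{j'}$ of $(Z^TZ)^2$ changes sign with $v_j$, so it has mean zero. By (6), the $j$th diagonal entry has mean

$$1+\frac2n+\frac1n\sum_{l\ne j}\langle u_j,u_l\rangle^2\ge1+(1-\eta)\tau.$$

Therefore $\mathbb Ef^2\ge(1+\tau)q-\eta\tau N$.

The set $\{V:\|Z\|\le L\}$ is closed and convex, and $f$ is $2L$-Lipschitz on it. Let $\tilde f$ be $f$ composed with the nearest-point map onto this set. Then $\tilde f$ is $2L$-Lipschitz everywhere.

Since $f\le\|V\|_F^2$, Cauchy–Schwarz and Lemma 2 give

$$\mathbb E\big[f^2\,\mathbf 1_{\|Z\|>L}\big]\le CN^2e^{-n/16}\le1.$$

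Also $\operatorname{Var}\tilde f\le4L^2/n\le1$. Hence

$$(\mathbb E\tilde f)^2\ge(1+\tau)q-\eta\tau N-2\ge(1+\tau)q-\varepsilon^2N.$$

Thus $\mathbb E\tilde f\ge\sqrt{(1+\tau)q}-\varepsilon\sqrt N$. Apply (F1) to $\tilde f$ with $t=\varepsilon\sqrt N$. ∎

Next, define

$$A=\frac1n\sum_j\Pi_{jj}u_ju_j^T,\qquad\sigma(y)=\|A^{1/2}[y]\|_F.$$

Then $\operatorname{tr}A=q/n$, and (6) gives $\|A\|\le L^2$. So $\sigma$ is a seminorm with $\sigma(y)\le L|y|$.

**Lemma 4.** *With probability at least $3/4$, every $y\in\mathscr N$ satisfies*

$$|\Pi Q_yZ^Ty|\le\sigma(y)+\varepsilon.$$

*Proof for shape (S).* Fix $y$. The entries $\langle[y]^Tu_j,v_j\rangle$ of $Z^Ty$ are independent centered Gaussians. Thus

$$\mathbb E|\Pi Q_yZ^Ty|^2=\frac1n\sum_{j\notin J(y)}\Pi_{jj}\,|[y]^Tu_j|^2\le\sigma(y)^2.$$

For $j\notin J(y)$, the definition of $J(y)$ gives

$$|[y]^Tu_j|^2\le\frac1s\|[y]^TU_{J(y)}\|_F^2\le\frac{C_0^2L^2}s.$$

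So $|\Pi Q_yZ^Ty|$ is $(C_0L/\sqrt s)$-Lipschitz in $V$. By (F1), the claim fails for this $y$ with probability at most

$$\exp\big(-ns\varepsilon_0^2/(2C_0^2)\big)\le\exp(-cnR/\zeta^4),$$

where $c$ does not depend on $c_2$. By (5), $\log|\mathscr N|\le18c_2nR/\zeta^4$. The union bound succeeds when $c_2$ is small.

*Proof for shape (W).* Fix $E\in\mathscr E$. Put $S=E^T(A+\theta I)E$ and $H=ES^{-1/2}$. Let $h_j=H^Tu_j$ for $j\notin J_E$, and $h_j=0$ otherwise. Since $S\succeq\theta I$, we have $|h_j|^2\le\kappa/\theta=\gamma^2$. Consider the $N\times\rho n$ Gaussian matrix

$$\Gamma=\sum_j(\Pi e_j)\operatorname{vec}(h_jv_j^T)^T.$$

It satisfies $\|\Gamma\|_F\le\gamma\|V\|_F$, and

$$\|\mathbb E\Gamma^T\Gamma\|=\Big\|\frac1n\sum_j\Pi_{jj}h_jh_j^T\Big\|\le\|H^TAH\|\le1,$$

$$\mathbb E\Gamma\Gamma^T=\Pi\operatorname{diag}(|h_j|^2)\Pi\preceq\gamma^2I.$$

Since $\sqrt n=m$ and $\gamma\ge cm^{-3/20}$, (F3) yields

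$$\mathbb E\|\Gamma\|\le1+\gamma+C\sqrt{\gamma/m}\,(\log N)^{3/4}\le1+2\gamma.$$

By (F1), $\|\Gamma\|\le1+3\gamma$ except with probability $e^{-n/2}$. For small $c_2$, (5) gives $\log|\mathscr E|\le n/4$. So with probability at least $3/4$, this bound holds for all $E$.

If $[y]=EG$ is the chosen representation, then $\Pi Q_yZ^Ty=\Gamma\operatorname{vec}(S^{1/2}G)$. Moreover $\|S^{1/2}G\|_F^2=\sigma(y)^2+\theta|y|^2$. Using $\sigma(y)\le L^2$, we obtain

$$|\Pi Q_yZ^Ty|\le(1+3\gamma)\big(\sigma(y)+\sqrt\theta L\big)\le\sigma(y)+3\gamma L^2+2\sqrt\theta L=\sigma(y)+\varepsilon.\qquad∎$$

The probability in Lemma 4 is too weak for a union bound over projections. We strengthen it by treating all the transformed slices together.

Fix $k=\lfloor(1-\delta)N\rfloor$. Call a pair $X,Y\in\mathbb R^{mn\times k}$ *admissible* if every column $y_a$ lies in $\mathscr N$ and

$$\|X\|\le L,\qquad\|X-Y\|_F\le2\varepsilon_0\sqrt N,\qquad\sum_a[x_a][x_a]^T\preceq(1+\eta)^2\frac NmI.\tag{7}$$

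Admissibility does not involve $V$. Let $M(X,Y)$ be the $N\times k$ matrix with columns $Q_{y_a}Z^Tx_a$, and set

$$F_\Pi(V)=\sup_{(X,Y)\text{ admissible}}\|\Pi M(X,Y)\|_F.$$

**Lemma 5.** $\mathbb P\big(F_\Pi>\sqrt{\tau q}+7\varepsilon\sqrt N\big)\le\exp(-\varepsilon_0^2nN/2)$.

*Proof.* For each admissible pair, $\Pi M(X,Y)$ is linear in $V$, and

$$\|\Pi M(X,Y)\|_F\le\|Z^TX\|_F\le L\|V\|_F.$$

Hence $F_\Pi$ is $L$-Lipschitz.

With probability greater than $1/2$, both $\|Z\|\le L$ and the conclusion of Lemma 4 hold. On this event, every admissible pair satisfies

$$\begin{aligned}\|\Pi M(X,Y)\|_F&\le\|\Pi M(Y,Y)\|_F+2\varepsilon\sqrt N\\&\le\Big(\sum_a\sigma(y_a)^2\Big)^{1/2}+3\varepsilon\sqrt N\\&\le\Big(\sum_a\sigma(x_a)^2\Big)^{1/2}+5\varepsilon\sqrt N.\end{aligned}$$

The first and third steps use $L\|X-Y\|_F\le2\varepsilon\sqrt N$. By (7),

$$\sum_a\sigma(x_a)^2=\operatorname{tr}\Big(A\sum_a[x_a][x_a]^T\Big)\le(1+\eta)^2\tau q.$$

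Since $\eta\sqrt\tau\le\varepsilon$, the median of $F_\Pi$ is at most $\sqrt{\tau q}+6\varepsilon\sqrt N$. Apply (F1) with $t=\varepsilon\sqrt N$. ∎

### B.4 Proof under Condition a)

Let $\mathscr W$ be a fixed $\varepsilon$-net of the vectors in $\mathbb R^N$ with at most $s$ nonzero entries and norm at most $L^2$. By (F4), we may take $|\mathscr W|\le(3NL^2/\varepsilon)^s\le m^{5s}$.

For each $k$-tuple of elements of $\mathscr W$, fix an orthogonal projection of rank $q=N-k$ that annihilates the tuple. This gives a family $\mathscr P$ with

$$\log|\mathscr P|\le5Ns\log m\le5c_1nN/\zeta^2\le\varepsilon_0^2nN/16.$$

Apply Lemmas 3 and 5 with a union bound. With probability $1-o(1)$, both bounds of Lemma 2 hold, and every $\Pi\in\mathscr P$ satisfies

$$\|\Pi Z^TZ\|_F\ge\sqrt{(1+\tau)q}-2\varepsilon\sqrt N,\qquad F_\Pi\le\sqrt{\tau q}+7\varepsilon\sqrt N.\tag{8}$$

We work on this event and claim that

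$$\|Z-BD^T\|_F>\varepsilon_0\sqrt N\tag{9}$$

whenever $D$ is a COM with at most $k$ columns and all columns of $B$ have rank at most $\rho$. By extending $D$ and padding $B$ with zeros, we may assume there are exactly $k$ columns.

Suppose that (9) fails. Put $X=ZD$, so that $\|X\|\le L$ and

$$\|Z-BD^T\|_F^2=\|Z-XD^T\|_F^2+\|X-B\|_F^2.\tag{10}$$

Let $\tilde x_a$ be a best approximation of $x_a$ of rank at most $\rho$. Then $|\tilde x_a|\le L$ and $|x_a-\tilde x_a|\le|x_a-b_a|$. Choose $y_a\in\mathscr N$ within $\varepsilon_0$ of $\tilde x_a$. By (10), $\|X-Y\|_F\le2\varepsilon_0\sqrt N$.

Since $\|D\|\le1$, every $e\in\mathbb R^m$ satisfies $\sum_a|[x_a]^Te|^2\le\sum_j|[z_j]^Te|^2$. Consequently

$$\sum_a[x_a][x_a]^T\preceq\sum_j|v_j|^2u_ju_j^T\preceq(1+\eta)^2\frac NmI,$$

and $(X,Y)$ is admissible.

Each vector $(I-Q_{y_a})Z^Tx_a$ has at most $s$ nonzero entries and norm at most $L^2$. Approximate it within $\varepsilon$ by an element of $\mathscr W$. Let $\Pi\in\mathscr P$ be the projection assigned to these $k$ elements. Then $\|\Pi Z^TX\|_F\le F_\Pi+\varepsilon\sqrt N$. By (8) and (10),

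$$\sqrt{(1+\tau)q}-2\varepsilon\sqrt N\le\|\Pi Z^TX\|_F+L\|Z-XD^T\|_F\le\sqrt{\tau q}+9\varepsilon\sqrt N.$$

However, $q\ge\delta N$, so

$$\sqrt{(1+\tau)q}-\sqrt{\tau q}\ge\sqrt{\frac q{8\tau}}\ge\sqrt{\frac N{8\zeta}}>11\varepsilon\sqrt N.$$

This contradiction proves (9). Since $\|\mathcal T\|_F^2\le2N$, inequality (3) follows.

### B.5 Proof under Condition b)

We remain on the same event. Let $B$ be arbitrary, and define $X$ and $\tilde x_a$ as above. Put $t_a=|x_a-\tilde x_a|$, so that $t_a\le L$.

The singular values of $[b_a]$ after the first $\rho$ are each at most $\|b_a\|_*/(\rho+1)$. Their squares therefore sum to at most $\|b_a\|_*^2/(\rho+1)$. It follows that

$$t_a\le|x_a-b_a|+\frac{\|b_a\|_*}{\sqrt{\rho+1}}.$$

Multiply by $2t_a$, and use $2t_a|x_a-b_a|\le t_a^2+|x_a-b_a|^2$. This gives

$$t_a^2\le|x_a-b_a|^2+\frac{2L\|b_a\|_*}{\sqrt{\rho+1}}.$$

Apply (9) to the matrix with columns $\tilde x_a$, and use (10) twice:

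$$\varepsilon_0^2N<\|Z-XD^T\|_F^2+\sum_at_a^2\le\|Z-BD^T\|_F^2+\frac{2L\|\mathcal B\|_*}{\sqrt{\rho+1}}.$$

We have $\rho+1\ge c_2R/\zeta^5$. So if the constant in condition b) is small enough, the last term is at most $\varepsilon_0^2N/2$. This proves (3) and completes the proof of Theorem 2. ∎

## C Proofs of the Corollaries

**Corollary 1.** An exact representation violates (3). So on the event of Theorem 2,

$$\Phi_k>cN\sqrt R/\zeta^5\qquad\text{for }r\le k\le(1-\delta)N,$$

while $\Phi_N\le2N$ by Lemma 2.

For the first assertion, take $\tau=N/r\in[1+\alpha,2]$ and $\delta=1-1/\tau$. Then $(1-\delta)N=r$ and $\zeta\le4/\alpha$.

For the second, take shape (S) with $\tau=2\lfloor m^{1/11}\rfloor$, $\delta=1/2$ and $k=N/2$. Then $\zeta\le m^{1/10}$ for large $m$, and $k\ge cr^{23/22}$. The ratio $\Phi_k/\Phi_N$ is at least $cm^{1/22}/\sqrt{\log m}$. ∎

**Corollary 2.** With $D=I_N$, model (4) separates over the slices. The matrix $u_jv_j^T/|v_j|$ is a subgradient of the nuclear norm at $u_jv_j^T$. By spherical concentration and a union bound, with probability $1-o(1)$ all entries of all these subgradients are at most $C\log m/\sqrt{mn}<\lambda$ in absolute value. Hence every nonzero matrix $E$ satisfies

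$$\|u_jv_j^T-E\|_*+\lambda\|E\|_1>\|u_jv_j^T\|_*,$$

and recovery is exact.

For width $r$, compare a minimizer $\hat{\mathcal B}$ with the feasible point $\mathcal B=0$, $\mathcal E=\mathcal T$. This gives

$$\|\hat{\mathcal B}\|_*\le\lambda\|\mathcal T\|_1\le\lambda\sqrt{mn}\sum_j|v_j|\le2\lambda_0N\sqrt m.$$

For small $\lambda_0$, Theorem 2 b) applies with $\tau=2$ and $\delta=1/2$. ∎

**Corollary 3.** Take shape (S), $\tau=4\beta$ and $\delta=1/2$. Choose $Z$ of rank $m^2$ satisfying Theorem 2. The state $ZZ^T/\|Z\|_F^2$ is separable by construction.

A decomposition into at most $\beta m^2$ pure states gives $ZZ^T=\sum_a\xi_a\xi_a^*$, with weights $p_a=|\xi_a|^2/\|Z\|_F^2$. Let $X$ have the columns $\operatorname{Re}\xi_a$ and $\operatorname{Im}\xi_a$. It has at most $N/2$ columns, and $XX^T=ZZ^T$. Hence $Z=XD^T$ for a COM $D$.

Let $t=\lfloor cR/(2\zeta^5)\rfloor$, with $c$ as in Theorem 2. Truncate each $[\xi_a]$ to its $t$ largest singular values. The real and imaginary parts of the truncations have rank at most $2t$. By Theorem 2 a), the discarded squared singular values sum to at least $(c/\zeta)^2\|Z\|_F^2$.

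After $\xi_a$ is normalized, each of its discarded squared singular values is at most $1/t$. So each contributes at least its own value times $\log t$ to the entropy. The average entropy is therefore at least $(c/\zeta)^2\log t$. Since $\zeta=8\beta$ and $t\ge\sqrt m$ for large $m$, this is at least $c_\beta\log m$. ∎
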